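\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\KLD}[2]{D_{\text{KL}}(#1 \parallel #2)}
\newcommand{\rest}[2]{#1|_{#2}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\BPPNP}{\mathsf{BPP}^{\mathsf{NP}}}

\title{A Complexity Trichotomy for the Bayesian Supertree Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When can distributions on phylogenetic trees with overlapping taxon sets be merged efficiently?
We answer this question for the Kullback--Leibler supertree loss of Karcher, Zhang, and Matsen,
minimized over all distributions on rooted binary trees,
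when the inputs are a fixed number of subsplit Bayesian networks with a fixed pattern of overlap.
If every subfamily of the taxon sets has a join tree,
one can sample in expected polynomial time from a distribution whose loss is within any fixed $\varepsilon>0$ of the minimum.
If the whole family has a join tree but some subfamily does not,
a constant factor is achievable, but additive error $1$ is $\PSPACE$-hard.
If the family has no join tree, deciding whether the minimum is zero is $\EXP$-complete,
and telling zero from more than $1$ is $\PSPACE$-hard.
For three inputs, dropping one at random and merging the other two gives additive error at most $3\log(3/2)$.
No polynomial-time sampler guarantees a smaller constant unless the polynomial hierarchy collapses.
\end{abstract}

\section*{Introduction}

A \emph{supertree} is a phylogenetic tree assembled from smaller trees on overlapping sets of taxa.
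One reason to build supertrees is to divide a large analysis into manageable parts \citep{Huson1999}.
In a Bayesian analysis each part returns a probability distribution on trees, called a \emph{reference},
and the task is to assemble these into one distribution on trees for all of the taxa.
For single trees, the basic complexity of assembly has long been known.
Compatibility can be decided in polynomial time for rooted trees \citep{Aho1981}
and is NP-complete for unrooted trees \citep{Steel1992}.
We ask for the corresponding picture for distributions.

Bayesian supertrees were proposed by \citet{Ronquist2004}.
\citet{Karcher2021} turned the task into an optimization problem:
restrict a candidate distribution to each taxon set,
and add up the Kullback--Leibler (KL) divergences from the references.
They represent the references by subsplit Bayesian networks (SBNs),
which describe exponentially many trees in a small space \citep{Zhang2018},
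and they fit another SBN by gradient descent.
Their experiments use two references.
For more, they suggest building the support one reference at a time,
and leave the comparison with simultaneous merging open.
They give no bound on how far the fitted loss is from the best possible.

The closest existing theory concerns marginal tables.
\citet{Vorobev1962} characterized the patterns of overlap for which marginals that agree pairwise always come from a joint distribution.
They are the patterns that have a \emph{join tree}, called acyclic in database theory \citep{Beeri1983}.
\citet{Atserias2021} proved that, for a fixed pattern and explicitly listed integer tables,
the existence of an integer joint table is decidable in polynomial time in the acyclic case and is NP-complete otherwise.
Our problem differs in two ways.
The tables are exponentially large and are given by SBNs.
Also, separate phylogenetic analyses seldom agree on their overlaps,
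so one needs the best compromise rather than an exact extension.

In this paper we classify the complexity of minimizing the supertree loss over all distributions on rooted binary trees,
for SBN references and every fixed pattern of overlap.
There are three cases.
\begin{enumerate}
\item If every subfamily of the taxon sets has a join tree,
then for each fixed $\varepsilon>0$ we can sample, in expected polynomial time,
from a distribution within $\varepsilon$ of the global minimum.
The references may disagree arbitrarily.
\item If the family has a join tree but some subfamily does not,
we can come within a constant factor of the minimum,
but additive error $1$ is $\PSPACE$-hard.
\item If the family has no join tree, then deciding whether zero loss is possible is $\EXP$-complete,
so no deterministic polynomial-time algorithm exists.
Telling zero loss from loss greater than $1$ is $\PSPACE$-hard.
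Both statements hold for references that agree exactly on all overlaps.
\end{enumerate}
The third case already occurs with three references, and there we find the exact threshold.
Dropping a random reference and merging the other two exceeds the minimum by at most $3\log(3/2)$.
Unless the polynomial hierarchy collapses, no efficient method has a better additive guarantee,
however it uses the three references together.
Finally, we extend the first case to any number of references,
with error $\varepsilon$ per reference, provided each overlaps boundedly many others.

\section*{Methods}

\subsection*{Overview}

A \emph{tree} on a taxon set is a rooted binary topology with those taxa as its tips.
A set of at most one taxon carries exactly one tree.
The \emph{restriction} $\rest{\tau}{S}$ is the tree that $\tau$ induces on the subset $S$.
For a finite measure $\nu$ on trees, $\rest{\nu}{S}$ is its image under restriction and $|\nu|$ is its total mass.
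Logarithms are natural.

The input consists of references $p_1,\dots,p_k$, given as SBNs on nonempty taxon sets $X_1,\dots,X_k$ with union $X$.
We write $S_{ij}=X_i\cap X_j$, and say that the references \emph{agree} if $\rest{p_i}{S_{ij}}=\rest{p_j}{S_{ij}}$ for all $i,j$.
For a measure $\nu$ on trees on $X$ we abbreviate $\rest{\nu}{X_i}$ to $\nu_i$.
The loss of \citet{Karcher2021} and its minimum are
\[
L(q)=\sum_{i=1}^k \KLD{p_i}{q_i},\qquad L^*=\min_q L(q).
\]
Here $q$ ranges over all distributions on trees on $X$, and $q^*$ will denote a minimizer.
We do not require $q$ or its restrictions to be SBNs.

Since $q$ has too many entries to list, we represent it by a \emph{sampler}:
a randomized algorithm that reads the references and returns a tree on $X$.
The loss of a sampler is the loss of its output distribution.
A sampler is \emph{efficient} if its expected running time is polynomial in the size of the input.

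The \emph{type} of a taxon $x$ is $\{i: x\in X_i\}$, and the \emph{pattern} of the input is the set of types that occur.
Fixing the pattern fixes $k$, but leaves the number of taxa of each type free.
A \emph{join tree} for a family of taxon sets is an unrooted tree graph with the sets as its nodes,
in which the sets containing any given taxon form a connected subgraph.
The family is \emph{acyclic} if it has a join tree and \emph{cyclic} otherwise.
It is \emph{totally acyclic} if every nonempty subfamily is acyclic; this is the $\beta$-acyclicity of \citet{Fagin1983}.
These properties depend only on the pattern.

For example, any two sets form a totally acyclic family, and so do windows of consecutive taxa in a linear order.
Three sets are cyclic exactly when each pair shares a taxon that the third lacks.
Adding to such a triple a fourth set that contains all of the shared taxa
gives a family that is acyclic but not totally acyclic.

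\subsection*{Review of subsplit Bayesian networks}

A \emph{clade} is a set of taxa, and a \emph{subsplit} is a division of a clade into two parts.
It is \emph{trivial} if one part is empty.
A tree is determined by the subsplits at its internal nodes.
Restricting a subsplit to $S$ means intersecting both parts with $S$,
and the subsplits of $\rest{\tau}{S}$ are exactly the nontrivial restrictions of those of $\tau$.

An SBN grows a tree from the root.
Each clade with at least two taxa is divided, independently of the others,
by a subsplit $s$ drawn from a distribution $p(s\mid C)$ that depends on a \emph{context} $C$.
In a clade-conditional distribution (CCD) the context is the clade itself \citep{Hohna2012,Larget2013}.
In a subsplit-conditional distribution it is the clade together with the parent subsplit \citep{Zhang2018}.
In both cases $s$ determines the contexts of its two parts.
An SBN is input as a list of its nonzero conditional probabilities, which are rational.
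Our algorithms accept both kinds, and our lower bounds use only CCDs.

We write $p(\cdot\mid\sigma)$ for $p$ conditioned on restricting to the tree $\sigma$.
The following operations are the only way in which our algorithms use the SBN structure.

\begin{lemma}\label{lem:sbn}
Let $p$ and $p'$ be SBNs whose taxon sets contain $S$, and let $\sigma$ be a tree on $S$.
In polynomial time one can compute $\rest{p}{S}(\sigma)$ and decide whether $\rest{p}{S}=\rest{p'}{S}$.
If $\rest{p}{S}(\sigma)>0$, one can draw from $p(\cdot\mid\sigma)$ in expected polynomial time.
\end{lemma}
\begin{proof}
Call a subsplit allowed if its restriction to $S$ is trivial or belongs to $\sigma$.
All trees on $S$ have equally many subsplits,
so $\rest{\tau}{S}=\sigma$ exactly when all subsplits of $\tau$ are allowed.
Let $z(C)$ be the probability that everything generated from context $C$ is allowed.
Then $z=1$ at single taxa, and otherwise $z(C)$ is the sum over allowed $s$ of
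$p(s\mid C)$ times the values of $z$ at the two parts of $s$.
Evaluating this in order of clade size gives $\rest{p}{S}(\sigma)$ at the root.
Choosing subsplits from the root down, in proportion to these summands, gives a conditional draw.

For the equality test it suffices to compute $\sum_\sigma(\rest{p}{S}(\sigma)-\rest{p'}{S}(\sigma))^2$.
Expanding the square, we need the probability that independent draws from two SBNs have the same restriction to $S$.
We compute this for every pair of contexts whose clades have the same intersection $Y$ with $S$, in order of $|Y|$.
It is $1$ if $|Y|\le1$.
Otherwise, one pass through each network gives the distribution of the first subsplit that divides $Y$.
We sum over pairs of such subsplits with equal restrictions,
multiplying their probabilities by the values already found for their matching parts.
\end{proof}

\subsection*{Gluing and smoothing}

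We record the standard fact that trees can be glued along a join tree.

\begin{lemma}\label{lem:glue}
Suppose $(X_i)_{i\in I}$ has a given join tree, and the trees $\tau_i$ on $X_i$ satisfy
$\rest{\tau_i}{S_{ij}}=\rest{\tau_j}{S_{ij}}$ across each of its edges.
Then one can find in polynomial time a tree on $X$ that restricts to every $\tau_i$.
\end{lemma}
\begin{proof}
First take two trees with the same restriction $\sigma$ to their shared taxa.
If there are no shared taxa, join them at a new root.
Otherwise each tree arises from $\sigma$ by attaching subtrees of unshared taxa
along the edges of $\sigma$, including an edge above its root.
Make both sets of attachments, on each edge placing those of the first tree above those of the second.
In general, root the join tree and add its nodes with parents before children.
Each new set meets the earlier ones only inside its parent, so the case of two trees applies.
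Attach any remaining taxa arbitrarily.
\end{proof}

We fix one such procedure and call it \emph{gluing}.
We also fix a rule for extending a tree to a larger taxon set,
and let $p_i^+$ be the distribution of a draw from $p_i$ extended to $X$.
The average of the $p_i^+$ has loss at most $k\log k$, so $L^*$ is finite.

A tiny change in $q$ can make $L(q)$ infinite, so we will use a smoothed loss.
For $0<\theta\le1$ and any finite measure $\nu$ on trees on $X$, put
\[
F_\theta(\nu)=-\sum_i \E_{p_i}\log\Big(\theta+\frac{\nu_i}{p_i}\Big)+k(|\nu|-1),
\qquad
\nu^\theta=\frac{\nu+\theta\sum_i p_i^+}{|\nu|+k\theta}.
\]

\begin{lemma}\label{lem:smooth}
For every distribution $q$ and all finite measures $\nu,\nu'$,
\[
F_\theta(q)\le L(q),\quad
|F_\theta(\nu)-F_\theta(\nu')|\le\frac{2k}{\theta}\|\nu-\nu'\|_1,\quad
L(\nu^\theta)\le F_\theta(\nu)+k^2\theta.
\]
\end{lemma}
\begin{proof}
The first inequality is immediate.
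The second holds because $\log(\theta+x)$ is $1/\theta$-Lipschitz for $x\ge0$.
For the third, use $(\nu^\theta)_i\ge(\nu_i+\theta p_i)/(|\nu|+k\theta)$
and $\log(|\nu|+k\theta)\le|\nu|+k\theta-1$.
\end{proof}

\subsection*{Merging along a join tree}

The classical way to extend agreeing marginals is to draw them one at a time along a join tree.
Algorithm~\ref{alg:join} does this from a random starting node.
The random start keeps the loss finite when the references disagree.

\begin{algorithm}
\caption{Join tree merge}
\begin{algorithmic}[1]
\State{} Root the join tree at a uniformly random $r$, and draw $\tau_r$ from $p_r$
\ForAll{edges from a parent $i$ to a child $j$, parents first}
  \State{} $\sigma \gets \rest{\tau_i}{S_{ij}}$
  \If{$\rest{p_j}{S_{ij}}(\sigma)>0$}
    draw $\tau_j$ from $p_j(\cdot\mid\sigma)$
  \Else{}
    let $\tau_j$ be the fixed extension of $\sigma$ to $X_j$
  \EndIf{}
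\EndFor{}
\State{} return the gluing of $\tau_1,\dots,\tau_k$
\end{algorithmic}
\label{alg:join}
\end{algorithm}

\begin{theorem}\label{thm:acyclic}
For every acyclic pattern, Algorithm~\ref{alg:join} is an efficient sampler with loss at most $16k^3L^*$.
For $k=2$ its loss is exactly $L^*$.
For every acyclic pattern one can decide in polynomial time whether $L^*=0$.
\end{theorem}
\begin{proof}
Efficiency follows from Lemmas~\ref{lem:sbn} and~\ref{lem:glue}.
We use the Hellinger metric $d(p,q)=\|\sqrt p-\sqrt q\|_2$.
It does not increase under Markov kernels, and its square is convex and at most $\KLD{p}{q}$.

Let $q^r$ be the output distribution given the root $r$, and let $q$ be the average of the $q^r$.
The kernel that produces $\tau_j$ from $\sigma$ sends $\rest{p_j}{S_{ij}}$ to $p_j$.
Hence
\begin{equation}\label{eq:step}
d(q^r_j,p_j)\le d(q^r_i,p_i)+d(\rest{p_i}{S_{ij}},\rest{p_j}{S_{ij}}).
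\end{equation}
Put $e_i=d(p_i,q^*_i)$, so that $\sum_i e_i^2\le L^*$.
The last term of \eqref{eq:step} is at most $e_i+e_j$.
Summing along the path from $r$ gives $d(q^r_j,p_j)\le2\sum_i e_i\le2\sqrt{kL^*}$,
and convexity gives $d(q_j,p_j)^2\le4kL^*$.
Since $q^j_j=p_j$, we have $p_j\le kq_j$, and so
\[
\KLD{p_j}{q_j}\le\sum_{\tau:\,q_j(\tau)>0}\frac{(p_j(\tau)-q_j(\tau))^2}{q_j(\tau)}
\le(1+\sqrt k)^2d(p_j,q_j)^2\le16k^2L^*.
\]
Summing over $j$ proves the first claim.

For $k=2$, let $S=S_{12}$ and $m=(\rest{p_1}{S}+\rest{p_2}{S})/2$.
Then $\rest{q}{S}=m$, and $q_j(\cdot\mid\sigma)=p_j(\cdot\mid\sigma)$ wherever the latter is defined.
Thus $L(q)=\sum_j\KLD{\rest{p_j}{S}}{m}$.
For any distribution $q'$, restriction to $S$ gives
\[
L(q')\ge\sum_j\KLD{\rest{p_j}{S}}{\rest{q'}{S}}=L(q)+2\KLD{m}{\rest{q'}{S}}\ge L(q).
\]

Finally, $L^*=0$ implies that the references agree, and \eqref{eq:step} gives the converse.
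Lemma~\ref{lem:sbn} tests agreement.
\end{proof}

\subsection*{An approximation scheme}

Now fix a totally acyclic pattern and $\varepsilon>0$.
Our plan is to divide the unknown distribution into pieces, one for each set $I$ of references.
Piece $I$ contributes to the fit of the references in $I$ and ignores the others.
On the references in $I$ its densities will be bounded,
and this makes the number of gradient steps independent of the number of trees.

In this subsection a \emph{constant} depends only on $k$ and $\varepsilon$.
Choose rational constants $0<\theta\le1$, $B\ge3$, and $\lambda$, in this order, with
\[
k^2\theta\le\varepsilon,\qquad
\frac{k\log(B/\theta)}{B}\le\varepsilon,\qquad
\lambda\ge\frac{k^32^k}{\theta^2\varepsilon}.
\]
For each nonempty $I\subseteq\{1,\dots,k\}$, fix a join tree $J_I$ of $(X_i)_{i\in I}$ with a root $r(I)$.

\subsubsection*{A bounded convex program}

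The unknown is a family $g$ of functions $g_{I,i}$, for $i\in I$, from the support of $p_i$ to $[0,B]$.
The measure $\mu_{I,i}=g_{I,i}\,p_i$ is the intended restriction of piece $I$ to $X_i$.
For an edge of $J_I$ from a parent $i$ to a child $j$, put
\[
m_{ij}=\rest{p_i}{S_{ij}}+\rest{p_j}{S_{ij}},\qquad
\Delta_{I,ij}=\frac{\rest{\mu_{I,i}}{S_{ij}}-\rest{\mu_{I,j}}{S_{ij}}}{m_{ij}},
\]
the latter being defined on the support of $m_{ij}$.
We minimize the convex function
\begin{align*}
G(g)={}&-\sum_i\E_{p_i}\log\Big(\theta+\sum_{I\ni i}g_{I,i}\Big)
+k\Big(\sum_I|\mu_{I,r(I)}|-1\Big)\\
&+\lambda\sum_I\sum_{ij\in J_I}\sum_\sigma m_{ij}(\sigma)\Delta_{I,ij}(\sigma)^2 .
\end{align*}

\begin{lemma}\label{lem:relax}
$\min G\le L^*+\varepsilon$.
\end{lemma}
\begin{proof}
Let $\rho_i=q_i^*/p_i$ on the support of $p_i$, and $\rho_i=\infty$ elsewhere.
For a tree $\tau$ on $X$, let $I(\tau)=\{i:\rho_i(\rest{\tau}{X_i})\le B\}$.
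Let $\mu_{I,i}$ be the restriction to $X_i$ of the part of $q^*$ carried by $\{\tau:I(\tau)=I\}$.
Then $\sum_{I\ni i}g_{I,i}=\rho_i1_{\{\rho_i\le B\}}$, so $g$ takes values in $[0,B]$.
Every $\Delta_{I,ij}$ vanishes, and the second term of $G$ is at most zero.
Therefore
\[
G(g)\le L^*+\sum_i\E_{p_i}\big[1_{\{\rho_i>B\}}\log(\rho_i/\theta)\big].
\]
The function $\log(x/\theta)/x$ decreases for $x\ge3$, and $\E_{p_i}\rho_i\le1$.
So each expectation is at most $\log(B/\theta)/B$.
\end{proof}

\subsubsection*{Gradients}

The family $g$ is too large to store.
We instead run gradient descent implicitly, and estimate an entry only when it is needed.
Evaluating one output of an iterative algorithm by unrolling its recursion is an idea from sublinear algorithms \citep{Parnas2007}.

\begin{lemma}\label{lem:grad}
There is a family $g$ with $G(g)\le L^*+2\varepsilon$ and the following property.
For each fixed $\delta>0$, given $I$, $i\in I$, and $\tau$ in the support of $p_i$,
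one can draw in expected polynomial time a number $\hat g\in[0,B]$ with $\E|\hat g-g_{I,i}(\tau)|\le\delta$.
\end{lemma}
\begin{proof}
Use the Euclidean norm $\|g\|^2=\sum_I\sum_{i\in I}\E_{p_i}g_{I,i}^2$.
With $a=\rest{p_i}{S_{ij}}(\sigma)/m_{ij}(\sigma)$ we have
\begin{equation}\label{eq:delta}
\Delta_{I,ij}(\sigma)=a\,\E_{p_i}[g_{I,i}\mid\sigma]-(1-a)\,\E_{p_j}[g_{I,j}\mid\sigma],
\end{equation}
omitting any term with coefficient zero.
The gradient for this norm is
\begin{equation}\label{eq:grad}
(\nabla G)_{I,i}(\tau)=-\frac{1}{\theta+\sum_{I'\ni i}g_{I',i}(\tau)}+k1_{\{i=r(I)\}}
+2\lambda\sum_{j}\Delta_{I,ij}(\rest{\tau}{S_{ij}}),
\end{equation}
where $j$ runs over the neighbors of $i$ in $J_I$, and $\Delta_{I,ji}=-\Delta_{I,ij}$.

Jensen's inequality in \eqref{eq:delta} gives
$\sum_\sigma m_{ij}\Delta_{I,ij}^2\le\E_{p_i}g_{I,i}^2+\E_{p_j}g_{I,j}^2$ for every real-valued $g$.
Extend $-\log(\theta+x)$ to $x<0$ by its tangent at $0$.
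Then $G$ is convex on the whole space, and its gradient is Lipschitz with constant $\kappa=2^k/\theta^2+2\lambda k$.
Projection onto the feasible set clips each entry to $[0,B]$.
Define
\[
g^0=0,\qquad g^{t+1}=\operatorname{clip}\big(g^t-\nabla G(g^t)/\kappa\big).
\]
After $T$ steps, projected gradient descent on such a function has error at most $\kappa/(2T)$
times the squared distance from the start to a minimizer \citep[Theorem~3.1]{Beck2009}.
That squared distance is at most $k2^kB^2$.
So a constant $T$ gives error at most $\varepsilon$, and by Lemma~\ref{lem:relax} we may take $g=g^T$.

To estimate an entry of $g^{t+1}$, we follow the update using recursive estimates of $g^t$.
We compute each $a$ exactly.
We replace each conditional expectation in \eqref{eq:delta} by an average of estimates at $n_0$ independent conditional draws.
Lemma~\ref{lem:sbn} supplies both operations.
Let $\delta_t$ be the largest mean absolute error over all entries at step $t$.
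Each such average has mean absolute error at most $\delta_t+B/\sqrt{n_0}$.
The update is a Lipschitz function of a constant number of quantities in $[0,B]$.
Thus $\delta_0=0$ and $\delta_{t+1}\le C(\delta_t+B/\sqrt{n_0})$ for a constant $C$,
and $\delta_T\le\delta$ for some $n_0$ depending only on $k,\varepsilon,\delta$.
The recursion has bounded depth and branching,
so it uses a bounded number of arithmetic operations and calls to Lemma~\ref{lem:sbn}.
\end{proof}

\subsubsection*{Sampling}

Algorithm~\ref{alg:scheme} turns $g$ into a sampler.
It uses $C_0=(2^k-1)B$ and two constants $n_1$ and $\delta$ chosen below.
To \emph{test} a tree $\tau$ on $X_i$ for piece $I$,
we draw a fresh estimate $\hat g$ of $g_{I,i}(\tau)$ and accept with probability $\hat g/B$.

\begin{algorithm}
\caption{Approximately optimal merge}
\begin{algorithmic}[1]
\Loop
  \State{} with probability $k\theta/(C_0+k\theta)$, return a draw from a uniformly chosen $p_i^+$
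  \State{} choose a nonempty $I$ uniformly, and draw $\tau_{r(I)}$ from $p_{r(I)}$\label{line:start}
  \If{$\tau_{r(I)}$ passes the test}
    \ForAll{edges of $J_I$ from a parent $i$ to a child $j$, parents first}
      \State{} $\sigma\gets\rest{\tau_i}{S_{ij}}$
      \State{} if $\rest{p_j}{S_{ij}}(\sigma)>0$, test up to $n_1$ draws from $p_j(\cdot\mid\sigma)$
      \State{} $\tau_j\gets$ the first draw to pass, or else the fixed extension of $\sigma$
    \EndFor{}
    \State{} return the gluing of $(\tau_i)_{i\in I}$\label{line:end}
  \EndIf{}
\EndLoop{}
\end{algorithmic}
\label{alg:scheme}
\end{algorithm}

\begin{theorem}\label{thm:scheme}
For every fixed totally acyclic pattern and every fixed $\varepsilon>0$,
there is an efficient sampler with loss at most $L^*+\varepsilon$.
\end{theorem}
\begin{proof}
We prove the bound $L^*+6\varepsilon$, which suffices.
Call lines~\ref{line:start}--\ref{line:end} a trial, and suppose first that its tests use the exact values of $g$.
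The probability that a trial returns $\tau$ is $\nu(\tau)/C_0$, where $\nu=\sum_I\nu^I$,
and $\nu^I$ is the measure obtained by starting from $\mu_{I,r(I)}$ and running the inner loop.

Consider an edge from $i$ to $j$, and let $\bar g(\sigma)=\E_{p_j}[g_{I,j}\mid\sigma]$.
Given that some draw passes, $\tau_j$ has distribution $\mu_{I,j}(\cdot\mid\sigma)$.
If $\sigma$ is distributed according to $\rest{\mu_{I,j}}{S_{ij}}$, the mass on which no draw passes is
\[
\sum_\sigma\rest{p_j}{S_{ij}}(\sigma)\,\bar g(\sigma)\big(1-\bar g(\sigma)/B\big)^{n_1}\le B/n_1.
\]
So the kernel producing $\tau_j$ sends $\rest{\mu_{I,j}}{S_{ij}}$ to within $2B/n_1$ of $\mu_{I,j}$ in $\ell_1$.
Kernels do not increase $\ell_1$ distance, so
\[
\|\nu^I_j-\mu_{I,j}\|_1\le\|\nu^I_i-\mu_{I,i}\|_1+\sum_\sigma m_{ij}|\Delta_{I,ij}|+\frac{2B}{n_1}.
\]
The error at the root is zero.
Thus every error in $J_I$ is at most $D_I+2kB/n_1$, where $D_I=\sum_{ij\in J_I}\sum_\sigma m_{ij}|\Delta_{I,ij}|$.

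We have $\nu_i\ge\sum_{I\ni i}\nu^I_i$ and $|\nu|=\sum_I|\mu_{I,r(I)}|$.
Hence $F_\theta(\nu)$ exceeds the first two terms of $G(g)$ by at most
$(k/\theta)\sum_I(D_I+2kB/n_1)$.
Now use
\[
\frac{k}{\theta}|\Delta|\le\lambda\Delta^2+\frac{k^2}{4\lambda\theta^2}.
\]
Each $m_{ij}$ has mass $2$, and the trees $J_I$ have fewer than $k2^k$ edges in all.
By the choice of $\lambda$, a large enough constant $n_1$ gives $F_\theta(\nu)\le G(g)+2\varepsilon\le L^*+4\varepsilon$.

Using estimates changes the acceptance probability of each test by at most $\delta/B$,
and a trial makes at most $kn_1$ tests.
So $\nu$ is replaced by a measure $\tilde\nu$ with $\|\tilde\nu-\nu\|_1\le2C_0kn_1\delta/B$.
By Lemma~\ref{lem:smooth}, a small enough constant $\delta$ gives $F_\theta(\tilde\nu)\le L^*+5\varepsilon$.

One pass through the outer loop returns trees according to $(\tilde\nu+\theta\sum_ip_i^+)/(C_0+k\theta)$.
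The expected number of passes is therefore bounded by a constant, and the output distribution is $\tilde\nu^\theta$.
Its loss is at most $L^*+6\varepsilon$ by Lemma~\ref{lem:smooth}.
\end{proof}

\subsection*{Constructing hard references}

The lower bounds take four steps.
We express a computation as an exponentially large but highly regular system of linear inequalities.
We turn that system into three pair distributions.
We then place these in a given pattern, and finally encode them as CCDs.

\subsubsection*{Periodic systems}

A \emph{periodic system} has a prime field $\F$ and a dimension $N\ge1$, with $|\F|$ and $N$ written in unary,
and lists of variable names and constraint names.
For each variable name $v$ and each \emph{address} $w\in\F^N$ there is a real variable $u(v,w)\in[0,1]$.
A constraint name $c$ specifies
\begin{itemize}
\item a nonempty set $V_c$ of variable names and an integer $0\le b_c\le|V_c|$;
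\item for each $v\in V_c$, a shift $a_{c,v}\in\F^N$ and a literal $\ell_{c,v}(u)$, which is $u$ or $1-u$;
\item a \emph{guard}, which prescribes at most three coordinates of the address.
\end{itemize}
Let $b(c,w)=b_c$ if $w$ satisfies the guard, and $b(c,w)=|V_c|$ otherwise.
The constraint $(c,w)$ is
\[
\sum_{v\in V_c}\ell_{c,v}\big(u(v,w+a_{c,v})\big)\le b(c,w),
\]
so it is vacuous when the guard fails.
The \emph{violation} of an assignment is the total amount by which left sides exceed right sides, divided by $|\F|^N$.

Part (b) of the next lemma writes the interactive proof for $\PSPACE$ \citep{Lund1992,Shamir1992},
in the form given by \citet{Shen1992}, as a periodic system.

\begin{lemma}\label{lem:periodic}
\begin{enumerate}[(a)]
\item Feasibility of periodic systems is $\EXP$-hard.
\item It is $\PSPACE$-hard to distinguish feasible periodic systems
from those in which every assignment has violation at least $1/2$.
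\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every language in $\EXP$ is decided by an alternating machine in polynomial space \citep{Chandra1981}.
Give the machine $N$ binary cells, and let it begin by overwriting all of them with the padded input.
We may assume that each nonhalting configuration $C$ has two successors $C',C''$,
and that the three have distinct states;
for this, record the parity of the time and the last choice in the state.

Take one variable per configuration.
Its name is the state and head position, and its address is the tape in $\F_2^N$.
Impose $u(C)\ge1$ at accepting halts,
$u(C)\ge u(C')$ and $u(C)\ge u(C'')$ at existential configurations,
and $u(C)\ge u(C')+u(C'')-1$ at universal ones.
Impose $u(C)\le0$ for the initial state and head position, with any tape.
A step shifts the address by a vector determined by the name and the scanned cell,
so this is a periodic system.
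By induction, the lower bounds force $u=1$ on all configurations from which the machine accepts,
and the indicator of those configurations satisfies the lower bounds.
The system is thus feasible exactly when the machine rejects, and $\EXP$ is closed under complement.

(b) Take a closed prenex quantified Boolean formula on $N$ variables whose matrix is a 3-CNF.
We define polynomials $f_0=1,f_1,\dots,f_T$.
Below, $f^0$ and $f^1$ denote $f$ with $w_i$ set to $0$ and to $1$.
First multiply by the multilinear polynomial of each clause in turn.
Then eliminate the quantifiers from the inside out,
using $f^0f^1$ for $\forall w_i$ and $1-(1-f^0)(1-f^1)$ for $\exists w_i$.
After each of these steps, replace $f$ by $(1-w_i)f^0+w_if^1$ for $i=1,\dots,N$ in turn.
The number $T$ of steps is polynomial, every $f_t$ has degree at most two in each variable,
and $f_T$ is the constant $1$ or $0$ according as the formula is true or false.
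Work over a prime field with $4T\le|\F|\le8T$.

For each step $t$ there is a coordinate vector $e_t$ with the following property.
If $h_{t,w}(\xi)=f_{t-1}(w+\xi e_t)$, then $f_t(w)=\Phi_t(h_{t,w},w)$,
where $\Phi_t$ is explicit and reads at most three coordinates of $w$.
Indeed, a clause step uses $h_{t,w}(0)$ for any $e_t$,
and a step on variable $i$ uses $h_{t,w}(-w_i)$ and $h_{t,w}(1-w_i)$ in direction $i$.

Introduce variables $u_t(y,w)$ for $0\le t\le T$ and $y\in\F$,
and $r_t(h,w)$ for $1\le t\le T$ and univariate polynomials $h$ of degree at most two.
For all $1\le t\le T$, $y,\xi\in\F$, and $w$, impose
\begin{align}
u_0(y,w)&\le0\quad(y\ne1),\label{eq:c0}\\
\sum_{h:\,h(\xi)=y}r_t(h,w)&\le u_{t-1}(y,w+\xi e_t),\label{eq:c1}\\
u_t(y,w)&\le\sum_{h:\,\Phi_t(h,w)=y}r_t(h,w),\label{eq:c2}\\
u_T(1,w)&\ge1.\label{eq:c3}
\end{align}
This is a periodic system of polynomial size;
for \eqref{eq:c2} we use one guard for each value of the coordinates that $\Phi_t$ reads.
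If the formula is true, the indicators of $y=f_t(w)$ and $h=h_{t,w}$ are a solution.

Suppose it is false, and take any assignment.
With $w$ uniform, let
\[
\alpha_t=\E_w\sum_{y\ne f_t(w)}u_t(y,w),\qquad
\beta_t=\E_w\sum_{h\ne h_{t,w}}r_t(h,w).
\]
Let $\eta_0,\eta_t',\eta_t'',\eta_\infty$ be the parts of the violation due to
\eqref{eq:c0}, \eqref{eq:c1}, \eqref{eq:c2}, \eqref{eq:c3} respectively.
Then $\alpha_0\le\eta_0$.
Sum \eqref{eq:c1} over $y\ne h_{t,w}(\xi)$ and average over $w$ and $\xi$.
Distinct polynomials of degree at most two agree in at most two places, so
\[
(1-2/|\F|)\beta_t\le\alpha_{t-1}+\eta_t'.
\]
Summing \eqref{eq:c2} over $y\ne f_t(w)$ gives $\alpha_t\le\beta_t+\eta_t''$.
Since $(1-2/|\F|)^T\ge1/2$, we get $\alpha_T\le2\big(\eta_0+\sum_t(\eta_t'+\eta_t'')\big)$.
On the other hand $f_T=0$, so \eqref{eq:c3} gives $\alpha_T\ge1-\eta_\infty$.
The violation is therefore at least $1/2$.
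\end{proof}

\subsubsection*{Three pair distributions}

A \emph{word} consists of a \emph{label} from a finite set $\Lambda$ and an address in $\F^N$.
In a tuple of words, \emph{column} $t$ consists of the $t$th coordinates of all the addresses.
A distribution on tuples of words is \emph{simple} if the columns are independent given the labels.
It is specified by the distribution of the labels and the conditional distribution of each column.

Three-way tables with prescribed two-way margins are known to express arbitrary linear programs \citep{DeLoera2006};
see also \citet{Irving1994}.
We need a construction that also keeps the margins simple and controls errors.

\begin{lemma}\label{lem:triangle}
From a periodic system one can compute in polynomial time a polynomially bounded number $K$
and simple distributions $P_{xy},P_{yz},P_{xz}$ on pairs of words, with the following properties.
\begin{enumerate}[(a)]
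\item They have common marginals $P_x,P_y,P_z$, which are simple.
\item If the system is feasible, they are the pair marginals of a distribution on triples $(x,y,z)$.
\item If some distribution on triples of words has pair marginals at total $\ell_1$ distance $\eta$ from them,
then some assignment has violation at most $K\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Discard variable names that occur in no constraint.
Build a bipartite graph, with an $x$ side and a $y$ side, starting from a separate edge $x_cy_c$ for each constraint name.
For each variable name $v$, form a directed cycle through the edges with $v\in V_c$.
It traverses such an edge from $x_c$ to $y_c$ if $\ell_{c,v}(u)=u$, and in the other direction otherwise.
Link consecutive edges by paths with one or two new \emph{inner} vertices, as bipartiteness requires.

Next form a graph $\Gamma$ whose vertices are these vertices paired with addresses.
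It is the union of one cycle $C_z$ for each variable $z=(v,w)$.
The cycle $C_z$ copies that of $v$, giving address $w$ to the inner vertices
and address $w+a_{c,v}$ to $x_c$ and $y_c$.
The edge from $(x_c,w)$ to $(y_c,w)$ lies on exactly the cycles of the variables in constraint $(c,w)$.
Give it capacity $b(c,w)$.
Every other edge has an inner endpoint, lies on just one cycle, and gets capacity $1$.
No $C_z$ has a chord in $\Gamma$.
Call an edge of $C_z$ \emph{forward} if it is directed toward the $y$ side, and \emph{backward} otherwise.

Let $x$ and $y$ range over the two sides of $\Gamma$, and let $z$ range over the variables and a slack symbol $*$.
The measure $M_{xy}$ gives each edge its capacity, and gives zero to other pairs.
For a vertex $s$ on either side and a variable $z$, let $M(s,z)=1_{\{s\in C_z\}}$.
Let $M(s,*)$ be $1$ if $s$ is inner, and $b(c,w)$ if $s$ is $(x_c,w)$ or $(y_c,w)$.
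This defines $M_{xz}$ and $M_{yz}$.
Summing $M(s,\cdot)$ gives the total capacity at $s$, so the marginals on $x$ and on $y$ match.
Each cycle has equally many vertices on the two sides,
so the marginals match at every variable $z$, and hence also at $*$.
Divide all three measures by their common mass $Z$ to obtain the distributions.
The ratio $Z/|\F|^N$ is polynomially bounded.

To regard these objects as words, label each vertex or variable by its name.
For $(x_c,w)$ and $(y_c,w)$, also put in the label the coordinates of $w$ that the guard of $c$ inspects.
Give $*$ its own label and address $0$.
On their supports, all of the measures depend only on labels.
Given the labels, one address is uniform subject to some prescribed coordinates,
and the other is a fixed shift of it or is $0$.
The same description covers single words.
So all six distributions are simple and explicitly computable, proving (a).

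For (b), take a solution $u$.
Give $(x,y,z)$ mass $u(z)$ if $xy$ is a forward edge of $C_z$, and mass $1-u(z)$ if it is a backward edge.
The constraints say that no capacity is exceeded, and we give the unused capacity of $xy$ to $(x,y,*)$.
Each vertex of $C_z$ meets one forward and one backward edge of $C_z$, so the margins are $M_{xy},M_{yz},M_{xz}$.

For (c), scale the given distribution to mass $Z$.
Delete every triple containing a pair of $M$-measure zero, and call the result $Q$.
This removes mass at most $Z\eta$, so the total error of the margins of $Q$ is at most $4Z\eta$.
As $C_z$ has no chords, $Q(\cdot,\cdot,z)$ is carried by its edges.
Let $\eta_z=\sum_{s\in C_z}|Q(s,z)-1|$, where $Q(s,z)$ is the relevant pair margin.
Choose a forward edge $e$ of $C_z$ and set $u(z)=\min\{1,Q(e,z)\}$.
Walking around the cycle from $e$ shows that every forward edge carries at least $u(z)-\eta_z$,
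and every backward edge at least $1-u(z)-\eta_z$.
So the constraint on an edge $xy$ is exceeded by at most $|Q(x,y)-M_{xy}(x,y)|$
plus the sum of $\eta_z$ over its variables.
Each variable lies in at most $D$ constraints, where $D$ is the number of constraint names.
The total excess is thus at most $4DZ\eta$, and we take $K=4DZ/|\F|^N$.
\end{proof}

We add to $\Lambda$ one unused label, and let $\bot$ be a word with that label.
Repetition now turns a small violation into an almost complete contradiction.

\begin{lemma}\label{lem:amplify}
Suppose every assignment has violation at least $1/2$.
Let $0<\delta<1$ and $n\ge72K^2\log(1/\delta)$.
Then for each $e\in\{xy,yz,xz\}$ there is a set $E_e$ of sequences of $n$ pairs of words, with $P_e^{\otimes n}(E_e)\ge1-\delta$,
such that no sequence of $n$ triples projects into all three sets.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:triangle}(c), every distribution $Q$ on triples has
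$\sum_e\|P_e-Q_e\|_1\ge\gamma$, where $\gamma=1/(2K)$.
By the minimax theorem there are functions $\varphi_e$ with values in $[-1,1]$ such that
$\sum_e(\E_{P_e}\varphi_e-\varphi_e)\ge\gamma$ at every triple.
Let $E_e$ be the set of sequences on which the average of $\varphi_e$ exceeds $\E_{P_e}\varphi_e-\gamma/3$.
These three conditions cannot hold together.
By Hoeffding's inequality, each fails with probability at most $\exp(-n\gamma^2/18)\le\delta$.
\end{proof}

\subsubsection*{Cores of a pattern}

Following the plan of \citet{Atserias2021}, we reduce a general pattern to a minimal cyclic part.
A \emph{core} is a list of $r\ge3$ distinct types, numbered $1,\dots,r$.
The \emph{trace} $A_i$ of reference $i$ is the set of numbers of the core types that occur in $X_i$.
A \emph{consecutive pair} is $\{j,j+1\}$ or $\{r,1\}$.

\begin{lemma}\label{lem:core}
\begin{enumerate}[(a)]
\item A cyclic pattern has a core whose maximal traces are either exactly the consecutive pairs (a \emph{ring}),
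or exactly the subsets of size $r-1$ (a \emph{shell}).
\item A pattern that is not totally acyclic has a core in which every consecutive pair is a trace,
and every trace either lies in a consecutive pair or equals $\{1,\dots,r\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the known description of hypergraphs without a join tree \citep[Theorem~1 and Lemma~3]{Atserias2021},
applied with types as vertices and references as hyperedges.

For (b), apply that description to a cyclic subfamily.
If it yields a shell, keep only three of its types.
Either way we have a core in which every consecutive pair is a trace.
Choose such a core with $r$ minimal.
Suppose a trace $A$ is neither full nor contained in a consecutive pair, so that $|A|\ge2$.
Take a maximal cyclic run of numbers outside $A$, together with the two members of $A$ that bound it.
This arc has at least three members, and $A$ meets it exactly in its ends.
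It is not the whole core, since then $A$ would be a consecutive pair.
It is therefore a shorter core of the same kind, a contradiction.
\end{proof}

We spread a triple $(x,y,z)$ over a core as words $\omega_1,\dots,\omega_r$, always with $\omega_1=x$ and $\omega_2=y$.
For a ring, and for a core as in (b), set $\omega_3=\dots=\omega_r=z$.
For a shell, identify $\Lambda$ with a cyclic group, so that words can be added,
and choose $\omega_3,\dots,\omega_r$ uniformly subject to having sum $z$.

Suppose $A$ lies in a consecutive pair in the first case, or is a proper subset in the second.
Then the law $P_A$ of $(\omega_j)_{j\in A}$ can be computed from just one of $P_{xy},P_{yz},P_{xz}$.
This is clear in the first case, and for a shell when $A$ omits $1$ or $2$.
If in a shell $A$ omits some $j\ge3$, the remaining summands of $z$ are uniform and independent of each other and of $(x,y)$.
Each $P_A$ is simple, because the construction acts separately on the labels and on each column.

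This defines $P_A$ even when no distribution on triples exists.
The laws $P_A$ are always consistent under marginalization.
Indeed, the signed measure
\[
P_{xy}P_z+P_{yz}P_x+P_{xz}P_y-2P_xP_yP_z
\]
has the three required pair marginals, and spreading it gives one signed measure with every $P_A$ as a marginal.
For a full trace, which occurs only in (b), we instead let $P_A$ be the point mass at $(\bot,\dots,\bot)$.

\subsubsection*{Caterpillars}

A CCD remembers nothing except the current clade.
We make it remember labels by holding back one marker taxon per word until the end.
The Appendix gives an example.
An \emph{array} is a sequence of $n$ tuples $(\omega_1,\dots,\omega_r)$,
and its \emph{$A$-part} keeps only the words numbered by $A$.

\begin{lemma}\label{lem:encode}
Fix a pattern and a core.
Given $n$ in unary and a simple law $P_A$ for each trace,
one can construct in polynomial time CCD references with that pattern,
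for which there are maps $\operatorname{enc}$ from arrays to trees on $X$, and $\operatorname{dec}$ from trees on $X$ to arrays, such that:
\begin{enumerate}[(a)]
\item $\operatorname{dec}\circ\operatorname{enc}$ is the identity;
\item the $A_i$-part of $\operatorname{dec}(\tau)$ depends only on $\rest{\tau}{X_i}$;
\item the restrictions of an encoded array to $X_i$ and to $S_{ij}$
depend only on its $A_i$-part and its $(A_i\cap A_j)$-part respectively;
\item $p_i$ is the law of the restriction to $X_i$ when the $A_i$-part has law $P_{A_i}^{\otimes n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
An ordering of taxa defines a caterpillar tree, which splits them off one at a time from the root.
Restricting the caterpillar gives the caterpillar of the induced ordering.

For one tuple, create a block of taxa of each core type $j$.
The block has a marker for every label, and a letter for every column and element of $\F$.
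Fix a default order on all taxa that lists the blocks in turn.
Encode the tuple by the following ordering.
\begin{enumerate}
\item List in default order all markers, except that in each block $j$ the marker for the label of $\omega_j$ is held back.
\item For $t=1,\dots,N$, list for $j=1,\dots,r$ the letter giving coordinate $t$ of $\omega_j$,
and then list the other letters of column $t$ in default order.
\item List the markers that were held back, in default order.
\end{enumerate}
To encode an array, concatenate $n$ such orderings on disjoint taxa.
Give each type outside the core a single taxon, and list these first.
Deleting blocks leaves the ordering that the same rule gives for the remaining blocks, which proves (c).
The caterpillar on one block determines its word.
Define $\operatorname{dec}$ by reading the restriction to each block, returning $\bot$ when it encodes no word.
This gives (a) and (b).

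Define $p_i$ by (d).
It is a CCD if the law of the next taxon, given the listing so far, depends only on the set already listed.
The size of this set determines the current tuple and stage, and different tuples are independent.
In stage 1, the set determines the entire listing of the current tuple so far.
In the first half of a column, it determines the labels and the part of that column already revealed.
The only other information in the past concerns earlier columns, which are irrelevant by simplicity.
In the second half of a column and in stage 3, the set determines the next taxon.
So $p_i$ is a CCD.
At each position at most $|\Lambda|^r|\F|^r$ sets can occur, and $r$ is fixed.
The conditional probabilities are found by summing over the labels and one column, in polynomial time.
\end{proof}

\section*{Results}

\subsection*{Lower bounds}

We now combine the four steps.
Note that $k\log(k/(k-1))>1$ for every $k\ge2$.

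\begin{theorem}\label{thm:hard}
Fix a pattern with $k$ references, and restrict the inputs to CCDs.
\begin{enumerate}[(a)]
\item If the pattern is cyclic, deciding whether $L^*=0$ is $\EXP$-complete.
For each fixed $0<c<k\log(k/(k-1))$, distinguishing $L^*=0$ from $L^*>c$ is $\PSPACE$-hard.
Both statements hold for references that agree.
\item If the pattern is acyclic but not totally acyclic, there are constants $c$ and $c'>c+1$
for which distinguishing $L^*\le c$ from $L^*\ge c'$ is $\PSPACE$-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The condition $L^*=0$ says that $q_i=p_i$ for some distribution $q$ and all $i$.
This is a linear program of exponential size, so the problem is in $\EXP$.

Given a periodic system, apply Lemma~\ref{lem:triangle}, spread the result over a ring or shell,
and apply Lemma~\ref{lem:encode}.
The references agree because the laws $P_A$ are consistent.
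If the system is feasible, draw $n$ independent triples from Lemma~\ref{lem:triangle}(b), spread them, and encode them.
This gives a distribution of loss zero.

For the other direction, decode a tree, and in each tuple put $x=\omega_1$ and $y=\omega_2$.
In a shell, put $z=\omega_3+\dots+\omega_r$.
References whose traces omit exactly $3$, $1$, and $2$ then \emph{read} the pairs $xy$, $yz$, and $xz$ respectively.
In a ring, put $z=\omega_3$.
References with traces $\{1,2\}$, $\{2,3\}$, and $\{r,1\}$ read the three pairs, the last using $\omega_r$ for $z$.
For $3\le j<r$, a reference with trace $\{j,j+1\}$ \emph{checks} that $\omega_j=\omega_{j+1}$.

If $L^*=0$, then under $q^*$ all checks hold almost surely, and each decoded triple has the required pair marginals.
The system is then feasible by Lemma~\ref{lem:triangle}(c).
With $n=1$, Lemma~\ref{lem:periodic}(a) gives $\EXP$-hardness.

Next fix $0<\delta<1/2$ and take $n=\lceil72K^2\log(1/\delta)\rceil$.
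Suppose every assignment has violation at least $1/2$.
Define an event $E_i$ that depends only on $\rest{\tau}{X_i}$, as follows.
For the three readers, it is the event of Lemma~\ref{lem:amplify} for the pairs read.
For a checker, it is that the check holds in all $n$ tuples.
For any other reference it is the sure event.
Then $p_i(E_i)\ge1-\delta$, and no tree lies in every $E_i$.
Let $H$ be the binary entropy function.
Reducing each KL divergence to the indicator of $E_i$ gives, for every $q$,
\begin{equation}\label{eq:events}
L(q)\ge(1-\delta)\sum_i\log\frac1{q(E_i)}-kH(\delta).
\end{equation}
Since $\sum_iq(E_i)\le k-1$, convexity shows that the sum is at least $k\log(k/(k-1))$.
For a small enough constant $\delta$ we get $L^*>c$, and Lemma~\ref{lem:periodic}(b) completes the proof.

(b) Use the core of Lemma~\ref{lem:core}(b), with the same $n$.
Let $a\ge3$ be the number of references with a nonempty proper trace, and $b$ the number with full trace.
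Put
\[
c=a\log\frac{a+b}{a}+b\log\frac{a+b}{b},
\]
where a term with coefficient zero is omitted.
If the system is feasible, mix the distribution built in (a) with the encoding of the array of all $\bot$,
in proportions $a$ to $b$.
References with empty trace are fitted exactly, so $L^*\le c$.

Suppose instead that every assignment has violation at least $1/2$.
Let $E_\bot$ be the event that every decoded word is $\bot$.
Take $E_i=E_\bot$ for full traces and the sure event for empty traces.
For the other $a$ references take the events used for a ring,
and also require that no word in the $A_i$-part is $\bot$.
We still have $p_i(E_i)\ge1-\delta$ for all $i$.
These $a$ events avoid $E_\bot$ and have empty intersection,
so their $q$-probabilities add up to at most $(a-1)(1-q(E_\bot))$.
The sum in \eqref{eq:events} is therefore at least
\[
a\log\frac{a}{a-1}+a\log\frac{1}{1-q(E_\bot)}+b\log\frac1{q(E_\bot)}
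\ge a\log\frac{a}{a-1}+c .
\]
This exceeds $c+1$, so a small enough constant $\delta$ gives the required $c'$.
\end{proof}

\subsection*{The classification}

A sampler does not report its own loss, so one more argument is needed to rule out good samplers.
We assume $\PSPACE\not\subseteq\BPPNP$, where $\BPPNP$ is randomized polynomial time with an NP oracle.
If this assumption fails, the polynomial hierarchy collapses.

\begin{theorem}\label{thm:main}
Assume $\PSPACE\not\subseteq\BPPNP$, and fix a pattern with $k$ references.
\begin{enumerate}[(a)]
\item There is an efficient sampler with loss at most $L^*+\varepsilon$ for each fixed $\varepsilon>0$
if and only if the pattern is totally acyclic.
For any other pattern, no efficient sampler guarantees loss at most $L^*+1$.
\item There is an efficient sampler with loss at most a constant times $L^*$ if and only if the pattern is acyclic.
For a cyclic pattern and any fixed $c<k\log(k/(k-1))$,
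no efficient sampler has loss at most $c$ on all inputs with $L^*=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorems~\ref{thm:acyclic} and~\ref{thm:scheme} give the samplers, with no assumption needed.
Suppose one of the excluded samplers existed.
By Theorem~\ref{thm:hard}, there would be constants $c_1<c_2$ and a $\PSPACE$-hard problem of telling apart two classes of inputs:
on the first the sampler has loss at most $c_1$, and on the second $L^*\ge c_2$.

For a constant $\delta$, stop the sampler after polynomially many steps, so that it fails to finish with probability at most $\delta$.
Let $\nu$ be the resulting measure on trees.
By Lemma~\ref{lem:smooth}, $F_\theta(\nu)\le c_1+2k\delta/\theta$ on the first class,
and $F_\theta(\nu)\ge c_2-k^2\theta$ on the second.
Choose $\theta$ and then $\delta$ so that a constant gap remains.

It suffices to estimate $F_\theta(\nu)$ to any constant accuracy in $\BPPNP$.
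We estimate $|\nu|$ by running the stopped sampler.
For a tree $\tau$ on $X_i$, we compute $p_i(\tau)$ exactly.
The value $\nu_i(\tau)$ is the fraction of random strings that satisfy a polynomial-time predicate.
Such a fraction can be approximated within any constant factor greater than one, with high probability,
in polynomial time with an NP oracle \citep{Stockmeyer1985}.
So we can evaluate $\log(\theta+\nu_i/p_i)$ to constant accuracy at draws from $p_i$.
This variable has second moment at most $\log^2\theta+1$,
because $\log(1+x)\le\sqrt x$ and $\E_{p_i}[\nu_i/p_i]\le1$.
By Chebyshev's inequality a constant number of draws suffices.
\end{proof}

\subsection*{Three references}

Omitting references at random has a cost that is easy to bound.

\begin{lemma}\label{lem:drop}
Let $I_1,\dots,I_\ell$ be sets of references that contain each reference exactly $a\ge1$ times.
Suppose that for each $j$ the distribution $q^j$ satisfies
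\[
\sum_{i\in I_j}\KLD{p_i}{q^j_i}\le\sum_{i\in I_j}\KLD{p_i}{q^*_i}+\eta.
\]
Then the average $q$ of the $q^j$ has $L(q)\le L^*+k\log(\ell/a)+\ell\eta/a$.
\end{lemma}
\begin{proof}
The measure $q_i$ is at least $a/\ell$ times the average of $q^j_i$ over the $j$ with $i\in I_j$.
By convexity,
$\KLD{p_i}{q_i}\le\log(\ell/a)+a^{-1}\sum_{j:\,i\in I_j}\KLD{p_i}{q^j_i}$.
Now sum over $i$.
\end{proof}

For three references this simple strategy has the best possible additive guarantee.

\begin{theorem}\label{thm:three}
For any three SBN references, drop one uniformly at random,
merge the other two by Algorithm~\ref{alg:join}, and extend the result to $X$.
This efficient sampler has loss at most $L^*+3\log(3/2)$.
Unless $\PSPACE\subseteq\BPPNP$, for each cyclic pattern of three references
no efficient sampler guarantees a smaller additive constant, even on inputs with $L^*=0$.
\end{theorem}
\begin{proof}
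Each merge is optimal for its two references by Theorem~\ref{thm:acyclic}.
Apply Lemma~\ref{lem:drop} with $\ell=3$, $a=2$, and $\eta=0$.
The lower bound is Theorem~\ref{thm:main}(b) with $k=3$.
\end{proof}

\subsection*{Many references}

A divide-and-conquer analysis may use many subsets, each meeting only a few others.
The shifting technique of \citet{Baker1994} extends the approximation scheme to this setting.

\begin{theorem}\label{thm:many}
Fix $d\ge1$ and $\varepsilon>0$, and let $k$ be part of the input.
For SBN references on totally acyclic families in which each taxon set meets at most $d$ others,
there is an efficient sampler with loss at most $L^*+\varepsilon k$.
\end{theorem}
\begin{proof}
Compute a spanning tree on the references of maximum total weight $\sum|S_{ij}|$.
A taxon lying in $m$ sets contributes at most $m-1$, with equality exactly when those sets are connected.
Since a join tree exists, this spanning tree is one.
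Delete its edges with $S_{ij}=\emptyset$ and root each component.
The resulting forest has degree at most $d$, and overlapping sets are at distance at most $d$ in it.

Fix $\ell>d$.
For $j=1,\dots,\ell$, let $I_j$ omit the references whose depth is congruent modulo $\ell$ to one of $j,\dots,j+d-1$.
Each reference lies in $\ell-d$ of the sets $I_j$.
Two overlapping members of $I_j$ lie in the same band of retained depths.
If that band starts at depth $t$, they have the same ancestor at depth $\max\{0,t-d\}$.
So $I_j$ splits into groups of at most $(d+1)^\ell$ references, with no taxa shared between groups.

Only finitely many patterns can occur in a group, and all are totally acyclic.
Apply Theorem~\ref{thm:scheme} to each group with error $\varepsilon'$, join the resulting trees, and extend to $X$.
This samples a distribution $q^j$ that satisfies Lemma~\ref{lem:drop} with $\eta=k\varepsilon'$.
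Choosing $j$ uniformly gives loss at most
\[
L^*+k\Big(\log\frac{\ell}{\ell-d}+\frac{\ell\varepsilon'}{\ell-d}\Big).
\]
Take $\ell$ large and $\varepsilon'$ small.
\end{proof}

\section*{Discussion}

The way in which taxa are divided determines how well the resulting distributions can be merged in the worst case.
Two references can be merged optimally with no iteration at all.
A join tree allows a constant-factor fit, and join trees for all subfamilies allow an arbitrarily small additive error.
Without a join tree, three references are already enough to encode any exponential-time computation.
The person designing a divide-and-conquer analysis chooses the subsets, and so can choose among these cases.

Two further bodies of work are related.
The first reconciles inconsistent probability tables by minimizing divergences.
\citet{Vomlel2004} studied iterative methods for this purpose,
and \citet{Richardson2023} gave algorithms for a related objective on models of bounded treewidth.
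Those methods work with explicit tables.
Theorem~\ref{thm:scheme} instead uses an expected number of conditional draws and probability evaluations
that is bounded independently of the size of the tables.

The second concerns the complexity of succinctly described distributions.
\citet{Emerson2026} proved $\PSPACE$-completeness for the compatibility of conditional distributions given by circuits.
\citet{Ito2009} used interactive proofs to show $\PSPACE$-hardness for games with no-signaling provers,
whose values are exponentially large linear programs.
Our references are much more restricted than general circuits:
by Lemma~\ref{lem:sbn}, each can be marginalized and conditioned efficiently, and any two can be tested for agreement.
The difficulty comes from the cycle of overlaps.

Several limits should be kept in mind.
The constants in Theorems~\ref{thm:scheme} and~\ref{thm:many} grow very quickly as $\varepsilon$ decreases,
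and we do not propose those algorithms for practical use.
The hard references are artificial, and we do not claim that they arise from sequence data.
Our samplers are not SBNs, and the problem of finding the best SBN on a prescribed support is a different one.
Lastly, all of the guarantees concern the supertree loss.
A small loss does not by itself place the merged distribution close to the posterior of a full analysis.

It remains open whether the dependence on $1/\varepsilon$ can be made polynomial,
and what the best additive constant is for general patterns of more than three references.

\appendix

\section*{Appendix}

\subsection*{Caterpillar encoding example}

We illustrate Lemma~\ref{lem:encode} for a reference that contains two blocks,
with labels $\{1,2\}$, field $\F_2$, and $N=2$.
The first block has markers $A_1,A_2$, letters $a_0,a_1$ for the first column, and letters $a_0',a_1'$ for the second.
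The second block has $B_1,B_2,b_0,b_1,b_0',b_1'$.
Suppose the first word has label $1$ and address $(1,0)$, and the second has label $2$ and address $(0,0)$.
The ordering is
\[
A_2\;B_1\;\mid\;a_1\;b_0\;a_0\;b_1\;\mid\;a_0'\;b_0'\;a_1'\;b_1'\;\mid\;A_1\;B_2,
\]
where the bars separate stages and columns.

At the second bar the remaining clade is $\{a_0',a_1',b_0',b_1',A_1,B_2\}$.
It records both labels, and it would be the same for any value of the first column.
This is why exponentially many addresses need only polynomially many clades.

Restricting to the first block gives $A_2\;a_1\;a_0\;a_0'\;a_1'\;A_1$, the encoding of the first word alone.
Every reference that contains this block sees the first word in this same form.

\end{document}
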